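\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\III}{\mathbb{I}}
\newcommand{\XXX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Posterior contraction with expert evaluators' advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A posterior distribution that contracts at some rate
  yields an estimator converging at that rate.
  We prove the converse for every separable dominated model and every distance:
  given an estimator, there is a proper prior whose posterior contracts,
  at each parameter value, at the rate given by the estimator's risk.
  Thus minimax and adaptive minimax rates are always attained by some posterior.
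  No compactness, entropy, or Kullback--Leibler condition is needed.
  If the estimator's error probabilities are summable,
  one prior serves all sample sizes,
  and such priors are dense in total variation.
  The proof treats the prior as a forecast of the parameter
  and uses Chernov and Vovk's idea of expert evaluators.
\end{abstract}

\section{Introduction}

We study the frequentist behaviour of Bayesian inference.
Data $X$ are drawn from a distribution $P_\theta$ with an unknown parameter $\theta$.
A statistician chooses a prior, observes $X$, and reports the posterior.
The posterior is said to contract at rate $\rho$, for a distance $d$,
if it is likely to put almost all its mass
within a distance of order $\rho$ from $\theta$.

The centre of a contracting posterior is a good estimator,
so a posterior cannot contract faster than estimators converge \cite{ggv}.
In the opposite direction,
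Doob's argument \cite{doob} shows that the posterior inherits
the performance of any estimator,
but only outside a set of parameters of prior probability zero
(see \cite{coda} for a version with rates).
This set can be most of the parameter space in the topological sense \cite{freedman}.
Guarantees at every $\theta$ usually come from the theory of
Schwartz \cite{schwartz} and of Ghosal, Ghosh, and van der Vaart \cite{ggv}.
It requires enough prior mass in Kullback--Leibler neighbourhoods,
and tests that are powerful enough to offset the smallness of that mass.

Both requirements can fail in problems where estimation is easy.
The first is restrictive when the densities have different supports.
The second suits the Hellinger distance,
but may give suboptimal rates for the supremum norm or for a functional.
The supremum norm has been treated by special arguments,
one model at a time \cite{gine,castillo,naulet}.
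Hoffmann, Rousseau, and Schmidt-Hieber \cite{hrs} took up the general problem:
given a model and a distance,
is there a prior whose posterior attains the minimax rate,
or the adaptive minimax rate?
They constructed such priors for H\"older balls
and gave a sufficient condition for arbitrary distances in regular experiments.
Kleijn \cite{kleijn} gave other sufficient conditions,
to be checked for a given prior.
To our knowledge, the general problem has remained open.

This paper shows that the answer is positive
for all separable dominated models and all distances.
As in \cite{hrs}, the prior may depend on the sample size.
When the estimator's error probabilities are summable, it need not,
and an arbitrarily small perturbation of any given prior
removes Doob's exceptional set altogether.
As consequences we obtain the Hellinger entropy rate
without Kullback--Leibler or bracketing conditions,
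and a characterization of the problems
in which Bayesian model selection can be consistent everywhere.

The method comes from online prediction.
Chernov and Vovk \cite{cv} let each expert judge the learner
by a loss function of the expert's own.
If all these loss functions are proper,
the comparisons with all the experts can be merged into one supermartingale,
and a lemma going back to Levin \cite{levin} gives a forecast
under which it does not grow, whatever the outcome.
(For recent work on prediction under many proper losses, see \cite{flms,llr}.)
For us the forecast is the prior and the outcome is the parameter.
Each expert scores the posterior probability that his own estimator is wrong.
Since the parameter space need not be compact,
we replace the fixed-point argument behind Levin's lemma
by Ekeland's variational argument \cite{ekeland}.

Several earlier results are related to this one.
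For a finite parameter space,
our main inequality is essentially Wald's complete class theorem \cite{wald}
applied to a sum of proper losses; see also \cite{gd}.
In general, that theorem provides only limits of Bayes rules.
Ritov et al.\ \cite{coda} combine loss functions
to obtain Bayes estimators with several minimax rates.
Fixed points have been used to find priors whose credible sets
have frequentist coverage, on finite \cite{mn} and compact \cite{drs} spaces.
Ryabko \cite{ryabko} showed that discrete priors are nearly optimal
for prediction under the log loss in arbitrary models.

Our results are existence theorems.
The prior depends on the model and on the estimator,
and we make no claim that it can be computed efficiently.

\section{Estimation and posterior contraction}
\label{sec:standard}

This section fixes the setting and recalls the known direction of the equivalence.

Let $\Theta$ be a non-empty measurable space.
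An \emph{experiment} is a family of probability densities $p(\theta,\cdot)$,
$\theta\in\Theta$,
with respect to a $\sigma$-finite measure $\mu$ on a sample space $\XXX$.
We write $\PP_\theta$ and $\E_\theta$
when the data $X$ have density $p(\theta,\cdot)$.
All experiments are supposed to satisfy two conditions.
\begin{description}
\item[Assumption 1:]
  The function $p:\Theta\times\XXX\to[0,\infty)$ is jointly measurable.
\item[Assumption 2:]
  The set $\{p(\theta,\cdot)\mid\theta\in\Theta\}$ is separable in $L^1(\mu)$.
\end{description}
Assumption 2 is automatic
if the $\sigma$-algebra on $\XXX$ is countably generated.

A \emph{prior} is a probability measure $\pi$ on $\Theta$.
Its \emph{posterior} is
$$
  \Pi(A\mid x)
  :=
  \frac{\int_A p(\theta,x)\,\pi(\mathrm{d}\theta)}
       {\int_\Theta p(\theta,x)\,\pi(\mathrm{d}\theta)}.
$$
The denominator is finite for $\mu$-almost all $x$.
We call $\pi$ \emph{regular} if, for every $\theta$,
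the denominator is positive $\PP_\theta$-almost surely.
All priors that we construct are regular,
so nothing depends on a choice of version of the posterior.
A measure is \emph{discrete}
if it is a countable sum of point masses with finite total mass.

A \emph{distance} is a pseudometric $d$ on a set containing $\Theta$,
and an \emph{estimator} $T$ maps $\XXX$ to that set.
We assume that $d(\theta',\theta)$ and $d(T(x),\theta)$ are jointly measurable.
Contraction is measured by
$$
  B_\theta(\rho)
  :=
  \E_\theta\,\Pi\bigl(\{\theta'\mid d(\theta',\theta)>\rho\}\bigm| X\bigr).
$$
In a sequence of experiments,
the posterior contracts at rate $\rho_n$
if $B_\theta(M_n\rho_n)\to0$ whenever $M_n\to\infty$.

\begin{theorem}\label{thm:standard}
  Let $(\Theta,d)$ be a separable metric space with its Borel $\sigma$-algebra.
  For each regular prior and each $\rho_0>0$ there is an estimator $T$ such that
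  $$
    \PP_\theta\bigl(d(T(X),\theta)>3\rho\bigr)\le2B_\theta(\rho)
  $$
  for all $\theta$ and all $\rho\ge\rho_0$.
\end{theorem}

This is a form of \cite[Theorem 2.5]{ggv}.
One takes the centre of a ball of posterior probability above $1/2$
whose radius is within $\rho_0$ of the smallest possible,
and notes that any two balls of posterior probability above $1/2$ intersect.

For the converse we will use the following consequence of the triangle inequality:
\begin{equation}\label{eq:triangle}
  \Pi\bigl(d(\cdot,\theta)>2\rho\bigm| x\bigr)
  \le
  \III_{\{d(T(x),\theta)>\rho\}}
  +
  \Pi\bigl(d(T(x),\cdot)>\rho\bigm| x\bigr).
\end{equation}
The last term is the posterior probability that the estimator is wrong.
It is a probability forecast for a binary event,
and so it can be scored.

\section{Proper scoring rules}

In this paper a \emph{loss function} is a function
$\lambda:[0,1]\times\{0,1\}\to[0,\infty)$
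that is continuous in its first argument, and hence bounded.
It is \emph{proper} if, for each $u\in[0,1]$, the function
\begin{equation}\label{eq:proper}
  g\mapsto u\lambda(g,1)+(1-u)\lambda(g,0)
\end{equation}
attains its minimum at $g=u$.
Positive multiples of a proper loss function are proper.

We will need the following members of the beta family \cite{buja}:
for $\kappa\in(0,1]$,
$$
  \lambda^\kappa(g,0):=g^{1+\kappa},
  \qquad
  \lambda^\kappa(g,1):=g^{1+\kappa}-\frac{1+\kappa}{\kappa}\,g^\kappa+\frac1\kappa.
$$
The case $\kappa=1$ is the square loss.
The derivative of (\ref{eq:proper}) is $(1+\kappa)g^{\kappa-1}(g-u)$,
so $\lambda^\kappa$ is proper
and $\lambda^\kappa(g,1)\ge\lambda^\kappa(1,1)=0$.
For both values of $\omega$,
\begin{equation}\label{eq:power}
  \lambda^\kappa(0,\omega)=\omega/\kappa,
  \qquad
  g^{1+\kappa}\le\lambda^\kappa(g,\omega)+\omega.
\end{equation}

\section{Bayesian inference with expert evaluators' advice}
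\label{sec:main}

The following game has finitely or countably many experts.
They share the parameter space $\Theta$,
but each has his own experiment, his own question, and his own loss function.

\bigskip
\noindent\textsc{Bayesian inference with expert evaluators' advice}\nopagebreak
\begin{tabbing}
  \quad\=\qquad\=\kill
  \>Expert $n$ announces, for $n=1,2,\ldots$:\\
  \>\>an experiment with data $X_n\in\XXX_n$;\\
  \>\>a jointly measurable event $\omega_n:\Theta\times\XXX_n\to\{0,1\}$;\\
  \>\>a measurable prediction rule $\gamma_n:\XXX_n\to[0,1]$;\\
  \>\>a proper loss function $\lambda_n$.\\
  \>Learner announces a prior $\pi$, regular for all the experiments.\\
  \>Reality announces $\theta\in\Theta$.
\end{tabbing}

\noindent
Let $\Pi_n$ be the posterior in the $n$th experiment.
Learner's answer to Expert $n$ is the posterior probability
$$
  \pi_n(x):=\Pi_n\bigl(\{\theta'\mid\omega_n(\theta',x)=1\}\bigm| x\bigr).
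$$
The total risks of Learner and of the experts are
\begin{align*}
  L(\theta)&:=\sum_n\E_\theta\,\lambda_n\bigl(\pi_n(X_n),\omega_n(\theta,X_n)\bigr),\\
  R(\theta)&:=\sum_n\E_\theta\,\lambda_n\bigl(\gamma_n(X_n),\omega_n(\theta,X_n)\bigr).
\end{align*}
Every prior satisfies $\int L\dd\pi\le\int R\dd\pi$.
Our main result says that, for a suitable prior,
this inequality almost holds at each point.

\begin{theorem}\label{thm:main}
  Suppose $R(\theta)<\infty$ for all $\theta$.
  Let $\nu$ be a prior and let $\alpha,\epsilon>0$ satisfy
  $\int R\dd\nu<\alpha\epsilon$.
  There is a discrete measure $\sigma$ of total mass at most $\alpha$
  such that the prior $\pi$ proportional to $\nu+\sigma$
  is regular for all the experiments and guarantees
  $$
    L(\theta)\le R(\theta)+\epsilon
    \qquad\text{for all }\theta\in\Theta.
  $$
\end{theorem}

\noindent
The construction of $\sigma$ and the proof are postponed to Section \ref{sec:proof}.
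Taking a point mass for $\nu$ and a large $\alpha$,
we see that every $\epsilon>0$ is achieved by a discrete prior.

We will apply the theorem to experts who are sure that a confidence set is correct.
A \emph{confidence set} is a family of sets $C(x)\subseteq\Theta$
such that $\{(\theta,x)\mid\theta\in C(x)\}$ is measurable.
Given a confidence set $C_n$ in the $n$th experiment, put
$$
  \delta_n(\theta):=\PP_\theta\bigl(\theta\notin C_n(X_n)\bigr),
  \qquad
  G_n:=\Pi_n\bigl(\Theta\setminus C_n(X_n)\bigm| X_n\bigr).
$$
These are its frequentist and posterior probabilities of error.

\begin{corollary}\label{cor:main}
  Let $\eta_n>0$ and $\kappa_n\in(0,1]$, and suppose that
  $R(\theta):=\sum_n\eta_n\delta_n(\theta)/\kappa_n$ is finite for all $\theta$.
  For each $\epsilon>0$ there is a discrete regular prior such that
  \begin{equation}\label{eq:guarantee}
    \sum_n\eta_n\,\E_\theta\,G_n^{1+\kappa_n}\le2R(\theta)+\epsilon
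    \qquad\text{for all }\theta\in\Theta.
  \end{equation}
  If $\nu$ is a prior with $\int R\dd\nu<\alpha\epsilon$,
  then (\ref{eq:guarantee}) is also achieved by a regular prior
  within total variation distance $\alpha$ of $\nu$.
\end{corollary}
\begin{proof}
  Take $\omega_n(\theta,x):=\III_{\{\theta\notin C_n(x)\}}$,
  $\gamma_n:=0$, and $\lambda_n:=\eta_n\lambda^{\kappa_n}$.
  By (\ref{eq:power}), the experts' total risk is $R(\theta)$
  and the left-hand side of (\ref{eq:guarantee}) is at most
  $L(\theta)+\sum_n\eta_n\delta_n(\theta)\le L(\theta)+R(\theta)$.
  Apply Theorem \ref{thm:main},
  noting that $|\pi(A)-\nu(A)|\le\sigma(\Theta)$ for all measurable $A$.
\end{proof}

In the next section the experts correspond to different accuracies,
and in Section \ref{sec:all} to different sample sizes.

\section{Contraction for a fixed sample size}
\label{sec:fixed}

In this section all the experts use the same experiment.
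Our first statement is the converse of Theorem \ref{thm:standard}.
The rate in it may depend on $\theta$ in an arbitrary way.

\begin{corollary}\label{cor:risk}
  Let $a>0$, and let $\rho:\Theta\to(0,\infty)$ be bounded away from $0$.
  Suppose an estimator $T$ satisfies
  $\E_\theta\,d(T(X),\theta)^a\le\rho(\theta)^a$ for all $\theta$.
  Then there is a discrete regular prior such that
  $$
    B_\theta\bigl(2M\rho(\theta)\bigr)\le4M^{-a/2}
    \qquad\text{for all }\theta\in\Theta\text{ and }M\ge1.
  $$
\end{corollary}
\begin{proof}
  Index the experts by the integers $j$, and take
  $$
    C_j(x):=\{\theta\mid d(T(x),\theta)^a\le2^j\},
    \qquad\eta_j:=2^j,\qquad\kappa_j:=1.
  $$
  Since $\sum_j2^j\III_{\{z>2^j\}}\le2z$ for $z\ge0$,
  we have $R(\theta)\le2\rho(\theta)^a$.
  Corollary \ref{cor:main} with $\epsilon:=\frac12\inf\rho^a$
  gives a prior with $2^j\,\E_\theta G_j^2\le\frac92\rho(\theta)^a$
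  for all $j$ and $\theta$.
  Given $\theta$ and $M$, choose $j$ such that $2^j\le(M\rho(\theta))^a<2^{j+1}$.
  Then $\E_\theta G_j^2\le9M^{-a}$, and so
  $$
    \E_\theta\,\Pi\bigl(d(T(X),\cdot)>M\rho(\theta)\bigm| X\bigr)
    \le\E_\theta G_j\le3M^{-a/2}.
  $$
  Markov's inequality gives
  $\PP_\theta(d(T(X),\theta)>M\rho(\theta))\le M^{-a}$.
  It remains to use (\ref{eq:triangle}).
\end{proof}

The constants do not depend on the experiment.
Suppose, for example, that $\Theta$ is a union of smoothness classes $\Theta_s$,
and that an estimator has risk at most $\rho_n(s)$ on $\Theta_s$, for all $s$,
where $\inf_s\rho_n(s)>0$ for each sample size $n$.
Applying the corollary for each $n$, we obtain priors, not depending on $s$,
whose posteriors contract at rate $\rho_n(s)$ uniformly on each $\Theta_s$.
This answers the question stated in the introduction.

\subsection*{Multiobjective contraction}

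One may want adaptation in several distances at once,
or may know only the estimator's probability of error.
The next statement covers both cases.
For several distances, take for $C_j$ the intersection of the corresponding balls.

\begin{corollary}\label{cor:scale}
  Let $\Theta_1\subseteq\dots\subseteq\Theta_J=\Theta$,
  and let $C_1,\ldots,C_J$ be confidence sets
  with $\delta_j(\theta)\le\delta$ for all $j$ and all $\theta\in\Theta_j$.
  Suppose $\beta:=\delta^{1/J}\in(0,1/\e]$.
  Then there is a discrete regular prior such that
  $$
    \E_\theta G_j\le23\,\beta\ln(1/\beta)
    \qquad\text{for all }j\text{ and all }\theta\in\Theta_j.
  $$
\end{corollary}
\begin{proof}
  Put $b:=1/\beta$, $\eta_j:=b^j$, and $\kappa_j=\kappa:=1/\ln b$.
  For $\theta\in\Theta_j$,
  $$
    \kappa R(\theta)
    \le\sum_{i<j}b^i+\delta\sum_{i\le J}b^i
    \le2b^{j-1}+2\le4b^{j-1}.
  $$
  Corollary \ref{cor:main} gives
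  $\E_\theta G_j^{1+\kappa}\le8\beta\ln b+\epsilon$.
  As $\beta^\kappa=1/\e$,
  we have $g\le\beta+\e g^{1+\kappa}$ for all $g\in[0,1]$.
  Since $1+8\e<23$, a sufficiently small $\epsilon$ gives the claim.
\end{proof}

The case $J=1$, together with (\ref{eq:triangle}), shows that for $\delta\in(0,1/\e]$
$$
  \sup_\theta\PP_\theta\bigl(d(T(X),\theta)>\rho\bigr)\le\delta
  \quad\Longrightarrow\quad
  \sup_\theta B_\theta(2\rho)\le24\,\delta\ln(1/\delta)
$$
for some prior.
By Theorem \ref{thm:standard},
this cannot be improved except in the constants and the logarithmic factor.
Thus posteriors match estimators in their tails as well as in their rates.

\section{Contraction for all sample sizes}
\label{sec:all}

Now let $X_n$ consist of the first $n$ terms
of a random sequence with distribution $\PP_\theta$.
The terms need not be independent.
We want one prior that works for all $n$.

\begin{corollary}\label{cor:all}
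  Suppose confidence sets $C_n$ satisfy
  $\sum_n\delta_n(\theta)<\infty$ for every $\theta$.
  For each prior $\nu$ and each $\alpha>0$,
  there is a regular prior within total variation distance $\alpha$ of $\nu$
  such that, for every $\theta$,
  $$
    \Pi_n\bigl(C_n(X_n)\bigm| X_n\bigr)\to1
    \qquad\PP_\theta\text{-almost surely.}
  $$
  In particular, if $\sum_n\PP_\theta(d(T_n(X_n),\theta)>\rho_n)<\infty$
  for every $\theta$,
  the prior can be chosen so that, for every $\theta$,
  $$
    \Pi_n\bigl(d(\cdot,\theta)>2\rho_n\bigm| X_n\bigr)\to0
    \qquad\PP_\theta\text{-almost surely.}
  $$
\end{corollary}
\begin{proof}
  Take $\eta_n=\kappa_n=1$, so that $R=\sum_n\delta_n$ is finite everywhere.
  For large $K$, the prior $\nu'$ obtained by conditioning $\nu$ on $\{R\le K\}$
  is within $\alpha/2$ of $\nu$.
  Apply Corollary \ref{cor:main} to $\nu'$,
  with $\alpha/2$ in place of $\alpha$ and any $\epsilon>2K/\alpha$.
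  Then $\E_\theta\sum_nG_n^2<\infty$, so $G_n\to0$ almost surely.
  The second statement follows from (\ref{eq:triangle})
  and the Borel--Cantelli lemma.
\end{proof}

Notice that the series need not converge uniformly in $\theta$.
In the rest of this section the observations are independent
and identically distributed.
Assumptions 1 and 2 for one observation then imply them for each $X_n$.

\subsection*{The Hellinger distance}

Let $d$ be the Hellinger distance between the distributions of one observation.
We use the following result of Le Cam and Birg\'e \cite{lecam,birge}.
There is an absolute constant $c$ such that,
if $n\rho^2\ge1$ and $\Theta$ is covered by at most $\exp(n\rho^2)$
balls of radius $\rho$,
then some estimator satisfies
$\PP_\theta(d(T_n(X_n),\theta)>c\rho)\le\exp(-n\rho^2)$ for all $\theta$.

\begin{corollary}\label{cor:hellinger}
  Suppose that, for each $n$, we have $n\rho_n^2\ge4\ln(n+1)$
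  and $\Theta$ is covered by at most $\exp(n\rho_n^2)$
  Hellinger balls of radius $\rho_n$.
  Then there is a discrete regular prior on $\Theta$ such that,
  for all $n$ and $\theta$,
  $$
    \E_\theta\,\Pi_n\bigl(d(\cdot,\theta)>2c\rho_n\bigm| X_n\bigr)
    \le4\exp(-n\rho_n^2/4).
  $$
\end{corollary}
\begin{proof}
  Let $C_n$ be the closed ball of radius $c\rho_n$ around $T_n$,
  and take $\eta_n:=\exp(n\rho_n^2/2)$, $\kappa_n:=1$, and $\epsilon:=1$.
  Then $R\le\sum_n(n+1)^{-2}<1$,
  so (\ref{eq:guarantee}) gives $\E_\theta G_n^2\le3/\eta_n$.
  Now use Jensen's inequality and (\ref{eq:triangle}).
\end{proof}

The corresponding construction in \cite[Section 3]{ggv}
uses entropy with bracketing.
Corollary \ref{cor:hellinger} needs only the entropy used by the estimator.
It applies even to uncountable models in which all Kullback--Leibler divergences
between distinct members are infinite,
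where no prior on $\Theta$ satisfies Schwartz's condition at every point.

\subsection*{Model selection}

Let a measurable function $\psi:\Theta\to\{1,2,\ldots\}$
divide $\Theta$ into hypotheses.

\begin{corollary}\label{cor:selection}
  The following are equivalent.
  \begin{enumerate}
  \item[(a)]
    There are estimators $T_n$ with
    $\PP_\theta(T_n(X_n)\ne\psi(\theta))\to0$ for every $\theta$.
  \item[(b)]
    There is a regular prior such that
    $\Pi_n(\psi=\psi(\theta)\mid X_n)\to1$
    $\PP_\theta$-almost surely, for every $\theta$.
  \item[(c)]
    The priors described in (b) are dense in total variation among all priors.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Clearly (c) implies (b), and (b) implies (a) by taking the posterior mode of $\psi$.
  Assume (a).
  Put $k:=\lfloor\sqrt n\rfloor$,
  apply $T_k$ to $k$ disjoint blocks of $k$ observations,
  and let $T'_n$ be the most frequent result (the smallest one in case of a tie).
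  For each $\theta$ and all large $n$,
  a block errs with probability at most $1/4$,
  and then Hoeffding's inequality gives
  $\PP_\theta(T'_n\ne\psi(\theta))\le\e^{-k/8}$.
  This is summable in $n$.
  Corollary \ref{cor:all} with $C_n:=\{\psi=T'_n\}$
  and the Borel--Cantelli lemma give (c).
\end{proof}

\subsection*{A simple example}

In the example of Robins and Ritov \cite{rr} we observe copies of $(W,S,SY)$.
Here $W$ is uniform on a unit cube.
Given $W$, the bits $S$ and $Y$ are independent,
with means $g(W)$ and $\theta(W)$.
The function $g\ge g_0>0$ is known,
and $\theta$ is an arbitrary measurable function with values in $[0,1]$.
(We regard $\Theta$ as a subset of $L^1$
and use upper limits of dyadic averages as jointly measurable versions.)
This model is separable but not totally bounded.

The average of $SY/g(W)$ is an unbiased estimator of $\int\theta$
with variance at most $1/(g_0n)$.
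By Corollary \ref{cor:risk}, there are priors whose posteriors for $\int\theta$
contract at rate $n^{-1/2}$ uniformly in $\theta$.
By Hoeffding's inequality,
the error of the estimator exceeds $g_0^{-1}\sqrt{(\ln n)/n}$
with probability at most $2/n^2$.
So, by Corollary \ref{cor:all}, any prior can be changed by an arbitrarily small amount,
once and for all $n$,
to give almost sure contraction at rate $\sqrt{(\ln n)/n}$ at every $\theta$.
The change depends on $g$,
so this does not contradict the negative result of \cite{rr}.

\section{Defensive choice of the prior and the proof of Theorem \ref{thm:main}}
\label{sec:proof}

We work with finite measures $m$ on $\Theta$, of total mass $|m|$,
and normalize only at the end.
Normalization does not affect posteriors or regularity.

\subsection*{The algorithm}

By Assumption 2 there is a countable set $D\subseteq\Theta$
whose densities are $L^1$-dense in each of the experiments.
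Since $R$ is finite,
there is a discrete measure $\sigma_0$ with positive mass at each point of $D$
and with
\begin{equation}\label{eq:start}
  |\sigma_0|+\frac1\epsilon\int R\dd(\nu+\sigma_0)\le\alpha.
\end{equation}
Put $m_0:=\nu+\sigma_0$,
and let $\mathcal{M}$ be the set of all measures $m_0+\tau$ with $\tau$ discrete.

Each $m\in\mathcal{M}$ is regular for each experiment.
Indeed, let $Z$ be the set of $x$ with $\int p(\theta,x)\,m(\mathrm{d}\theta)=0$.
For $\theta\in D$ the density $p(\theta,\cdot)$ vanishes on $Z$,
and so by density $\PP_\theta(X\in Z)=0$ for all $\theta$.

For $m\in\mathcal{M}$,
let $\pi_n^m$ be the answer to Expert $n$ under the prior $m/|m|$;
set it to $0$ where the denominator of the posterior is $0$ or $\infty$.
Define
\begin{align*}
  L_n(m,\theta)&:=\E_\theta\,\lambda_n\bigl(\pi^m_n(X_n),\omega_n(\theta,X_n)\bigr),\\
  R_n(\theta)&:=\E_\theta\,\lambda_n\bigl(\gamma_n(X_n),\omega_n(\theta,X_n)\bigr),\\
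  Q_n(m,\theta)&:=L_n(m,\theta)-R_n(\theta),\\
  \Psi_n(m)&:=\int Q_n(m,\theta)\,m(\mathrm{d}\theta),
  \qquad
  \Psi(m):=\sum_n\Psi_n(m).
\end{align*}
We will see that $\Psi_n\le0$, so that $\Psi$ is well defined.
Call a discrete measure $\tau$ \emph{useful} for $m$ if
$$
  \Psi(m+\tau)\ge\Psi(m)+\epsilon|\tau|.
$$
The zero measure is always useful.

\bigskip
\noindent\textsc{Defensive choice of the prior}\nopagebreak
\begin{tabbing}
  \quad\=\qquad\=\kill
  \>FOR $k=0,1,\ldots$:\\
  \>\>$s_k:=\sup\{|\tau|\mid\tau\text{ is useful for }m_k\}$.\\
  \>\>Choose $\tau_k$ useful for $m_k$ with $|\tau_k|\ge s_k/2$.\\
  \>\>$m_{k+1}:=m_k+\tau_k$.\\
  \>END FOR\\
  \>Output $m_\infty:=m_0+\sum_k\tau_k$, normalized.
\end{tabbing}

\noindent
This is the iteration by which Ekeland's principle \cite{ekeland} is usually proved,
restricted to moves that add mass.

\subsection*{Reductions}

Everything we need from properness is contained in the following lemma,
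which is proved in the next subsection.

\begin{lemma}\label{lem:super}
  For all $n$ and all $m,m'\in\mathcal{M}$,
  \begin{gather}
    -\int R_n\dd m\le\Psi_n(m)\le0,
    \label{eq:super}\\
    \Psi_n(m)\le\int Q_n(m',\theta)\,m(\mathrm{d}\theta).
    \label{eq:truthful}
  \end{gather}
\end{lemma}

The upper bound in (\ref{eq:super}) is a one-step supermartingale property
in the sense of \cite{cv}:
the regret has non-positive expectation under the forecast, whatever the forecast is.
Inequality (\ref{eq:truthful}) says that $Q_n$ is itself a proper scoring rule
for forecasts of $\theta$.
The next lemma takes the place of Levin's lemma.

\begin{lemma}\label{lem:levin}
  The algorithm is well defined,
  $\epsilon\sum_k|\tau_k|\le\int R\dd m_0$,
  and $\Psi(m_\infty)$ is finite.
  No non-zero measure is useful for $m_\infty$.
\end{lemma}
\begin{proof}
  By (\ref{eq:super}), $\Psi\le0$ and $\Psi(m_0)\ge-\int R\dd m_0>-\infty$.
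  By induction, $\Psi(m_k)$ is finite and $s_k\le-\Psi(m_k)/\epsilon<\infty$.
  For $l>k$ we have
  \begin{equation}\label{eq:growth}
    0\ge\Psi(m_l)\ge\Psi(m_k)+\epsilon\sum_{k\le i<l}|\tau_i|.
  \end{equation}
  The case $k=0$ gives the bound on the total mass.
  In particular, $m_\infty\in\mathcal{M}$ and $s_k\le2|\tau_k|\to0$.

  Since $|Q_n|\le\max\lambda_n$,
  applying (\ref{eq:truthful}) in both directions gives
  $$
    |\Psi_n(m_\infty)-\Psi_n(m_l)|\le(\max\lambda_n)\sum_{i\ge l}|\tau_i|\to0
    \qquad(l\to\infty).
  $$
  All $\Psi_n$ are non-positive, so for each $N$
  $$
    \sum_{n\le N}\Psi_n(m_\infty)
    =\lim_l\sum_{n\le N}\Psi_n(m_l)
    \ge\limsup_l\Psi(m_l).
  $$
  Letting $N\to\infty$ and using (\ref{eq:growth}), we obtain, for each $k$,
  $$
    \Psi(m_\infty)\ge\Psi(m_k)+\epsilon\sum_{i\ge k}|\tau_i|.
  $$
  Hence $\Psi(m_\infty)$ is finite.
  If $\tau$ is useful for $m_\infty$,
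  the last inequality shows that $\tau+\sum_{i\ge k}\tau_i$ is useful for $m_k$.
  Therefore $|\tau|\le s_k$ for all $k$, and $\tau=0$.
\end{proof}

We can now deduce Theorem \ref{thm:main}.
The measure $\sigma:=\sigma_0+\sum_k\tau_k$ is discrete,
and $|\sigma|\le\alpha$ by Lemma \ref{lem:levin} and (\ref{eq:start}).
Fix $\theta\in\Theta$ and $t>0$,
and let $m^t$ be $m_\infty$ with an extra mass $t$ at $\theta$.
By (\ref{eq:truthful}),
$$
  \Psi_n(m^t)
  =\int Q_n(m^t,\cdot)\dd m_\infty+tQ_n(m^t,\theta)
  \ge\Psi_n(m_\infty)+tL_n(m^t,\theta)-tR_n(\theta).
$$
We may sum over $n$,
because $\Psi(m_\infty)$ and $R(\theta)$ are finite and $L_n\ge0$.
The extra mass is not useful for $m_\infty$,
so $\Psi(m^t)<\Psi(m_\infty)+\epsilon t$.
It follows that
$$
  \sum_nL_n(m^t,\theta)\le R(\theta)+\epsilon
  \qquad\text{for all }t>0.
$$
As $t\to0$, we have $\pi_n^{m^t}(x)\to\pi_n^{m_\infty}(x)$
at each $x$ where the denominator of the posterior for $m_\infty$
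is positive and finite.
Since $m_\infty$ is regular, this holds $\PP_\theta$-almost surely.
The continuity of $\lambda_n$ and Fatou's lemma give
$\sum_nL_n(m_\infty,\theta)\le R(\theta)+\epsilon$, as required.

\subsection*{Proof of the supermartingale property}

It remains to prove Lemma \ref{lem:super}.
We drop the index $n$.
For $i\in\{0,1\}$ put
$$
  a_i(x):=\int p(\theta,x)\,\III_{\{\omega(\theta,x)=i\}}\,m(\mathrm{d}\theta).
$$
The function $a_0+a_1$ has integral $|m|$, so it is finite $\mu$-almost everywhere.
For each measurable $g:\XXX\to[0,1]$, Tonelli's theorem gives
\begin{multline*}
  \int\E_\theta\,\lambda\bigl(g(X),\omega(\theta,X)\bigr)\,m(\mathrm{d}\theta)\\
  =
  \int\bigl(a_1(x)\lambda(g(x),1)+a_0(x)\lambda(g(x),0)\bigr)\,\mu(\mathrm{d}x).
\end{multline*}
Where $a_0+a_1=0$, the integrand on the right vanishes for every $g$.
Where $0<a_0+a_1<\infty$, we have $\pi^m=a_1/(a_0+a_1)$,
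and by properness this value of $g$ minimizes the integrand.
Comparing $g=\pi^m$ with $g=\gamma$ gives the upper bound in (\ref{eq:super}),
and comparing it with $g=\pi^{m'}$ gives (\ref{eq:truthful}).
The lower bound in (\ref{eq:super}) holds because $\lambda\ge0$.
\qed

\subsection*{A simple special case}

Suppose that $\Theta$ and the set of experts are finite
and that all the densities are positive.
Then $\sum_nQ_n(\pi,\theta)$ is defined for all priors $\pi$,
is continuous in $\pi$, and has non-positive expectation under $\pi$.
Levin's lemma applies directly and gives a prior with $L\le R$.
For two-element $\Theta$ this is Lemma 1 of \cite{cv}.

For infinite $\Theta$ the term $\epsilon$ is needed.
Let $\Theta=\{1,2,\ldots\}$, let there be no data,
and let Expert $n$ predict $0$ for the event $\theta=n$ under the square loss.
Then $L(\theta)-R(\theta)=\sum_n\pi(\{n\})^2-2\pi(\{\theta\})$,
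which is positive for large $\theta$ whatever the prior.

\section{Limits of the method}

Theorem \ref{thm:main} compares Learner with all the experts together,
and Corollary \ref{cor:risk} assumes a moment bound.
We show that neither feature can be removed by a better choice of prior.

\subsection*{The price of many experts}

For $N$ confidence sets with error probability $\delta$ each,
Corollary \ref{cor:main} is informative only when $N\delta$ is small.
This factor $N$ is the counterpart of the regret $\ln N$ in \cite{cv}.

\begin{proposition}
  For all $N\ge2$ and $\delta\in(0,1)$ there are a finite experiment
  and confidence sets $C_1,\ldots,C_N$, with $\delta_n\le\delta$ everywhere,
  such that each regular prior has
  $\E_\theta G_n\ge1-1/(N\delta)$ for some $n$ and $\theta$.
\end{proposition}
\begin{proof}
  Let $\Theta:=\{1,\ldots,N\}$.
  The observation $X$ is a subset of $\Theta$ that contains $\theta$
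  and contains each other element independently with probability $\delta$.
  Let $C_n(x)$ be $\{n\}$ if $n\in x$, and $\Theta\setminus\{n\}$ otherwise.
  Then $\delta_n\le\delta$.
  The likelihood is constant on $X$ and zero outside it,
  so the posterior is the prior conditioned on $X$.
  Let $\theta=n$ be a point of least prior mass.
  Then $1-G_n\le1/|X|$,
  and $\E_\theta(1/|X|)=(1-(1-\delta)^N)/(N\delta)$.
\end{proof}

\subsection*{The price of many scales}

\begin{proposition}\label{prop:scales}
  For all integers $J\ge2$ and $K\ge3$ and all $\delta\in(0,1/2]$,
  there are a finite set $\Theta\subseteq\mathbb{R}$,
  a function $\rho:\Theta\to\{K,\ldots,K^J\}$,
  and an experiment with real-valued $X$ that have the following properties.
  For all $\theta$, $\PP_\theta(|X-\theta|>\rho(\theta))\le\delta$.
  For each regular prior there is $\theta$ such that,
  with probability at least $1/2$, we have $X=\theta$ and
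  $$
    \Pi\bigl(|\cdot-\theta|\ge(K-1)\rho(\theta)\bigm| X\bigr)\ge\delta^{1/J}/2.
  $$
\end{proposition}
\begin{proof}
  Put $z_j:=K^{J+1}+K^j$,
  $\Theta:=\{\pm z_1,\ldots,\pm z_J\}$, and $\rho(\pm z_j):=K^j$.
  Arrange $\Theta$ in the cycle $z_1,\ldots,z_J,-z_1,\ldots,-z_J$,
  and write $\theta^-$ and $\theta^+$ for the predecessor and the successor of $\theta$.
  Let $X=\theta^-$ with probability $q(\theta)$ and $X=\theta$ otherwise,
  where $q(\pm z_1):=\delta$ and $q:=1/2$ elsewhere.
  The first property is clear.
  We also have $\PP_\theta(X=\theta)\ge1/2$
  and $|\theta^+-\theta|\ge(K-1)\rho(\theta)$.

  If the prior vanishes somewhere,
  choose $\theta$ with $\pi(\{\theta\})=0<\pi(\{\theta^+\})$.
  Given $X=\theta$, the posterior is then concentrated at $\theta^+$.
  Otherwise the posterior odds of $\theta^+$ given $X=\theta$ are
  $$
    \frac{\pi(\{\theta^+\})\,q(\theta^+)}{\pi(\{\theta\})\,(1-q(\theta))}.
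  $$
  The product of these $2J$ numbers is $(\delta/(1-\delta))^2\ge\delta^2$.
  So one of them is at least $\delta^{1/J}$,
  and the corresponding posterior probability is at least $\delta^{1/J}/2$.
\end{proof}

Taking $\Theta_j:=\{\rho\le K^j\}$
and $C_j(x):=\{\theta\mid|\theta-x|\le K^j\}$,
we see that Corollary \ref{cor:scale} is optimal
up to a constant and its logarithmic factor.
Taking $\delta=2^{-J}$ and letting $J,K\to\infty$,
we see that the moment bound in Corollary \ref{cor:risk}
cannot be replaced by a bound in probability.

\subsection*{Discussion}

Two questions about priors that do not depend on the sample size remain.
First, we have not shown when the adaptive rates of Corollary \ref{cor:risk}
can be attained by one prior for all $n$.
Second, Corollary \ref{cor:all} needs radii $\rho_n$
that are eventually valid for every $\theta$.
For the class of all densities on the line with the $L^1$ distance,
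kernel estimators have summable error probabilities
at each constant radius \cite{devroye}.
We therefore get concentration, at every density,
in a ball of any radius fixed in advance.
We do not know whether the existence of a consistent estimator
always implies the existence of an everywhere consistent posterior,
as it does for the discrete parameters of Corollary \ref{cor:selection}.

\end{document}
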